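# Uniform vs. Adaptive Ability: A Short Unconditional Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent may have a fast winning program for each game in a family, and yet no fast program that wins them all. Dima and Jamroga formalized this as a separation between adaptive and uniform polynomial-time ability, and proved it under the assumption that $\mathbf{P}\neq\mathbf{NP}$. We give a short, self-contained proof that needs no complexity assumption. It is set in their framework of deterministic strategies in games with imperfect information, and uses a singleton coalition and a reachability objective. The argument rests on one lemma: in a suitable family of games, the only winning first move is the result of an exponentially long computation. The same family separates uniform polynomial-time ability from uniform exponential-time ability, again unconditionally.

## 1 Introduction

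A strategy is of little use to an agent who cannot compute its decisions. Dima and Jamroga [4] capture this by representing strategies as Turing machines and bounding their running time over a family of games. The ability to win is *uniform* if one machine, given a description of the game, wins every game in the family. It is *adaptive* if each game may have its own machine, subject to a common time bound.

The main technical result of [4] is that adaptive ability does not imply uniform ability, even for one agent with a reachability objective and polynomial time [4, Theorem 4.5]. The proof reuses that of a hierarchy theorem [4, Theorem 3.13]. It encodes Boolean formulas as games and relates satisfiability to winning. It then decides SAT by executing a hypothetical uniform strategy along all plays, including those of games outside the family. The contradiction comes from the $\mathbf{NP}$-completeness of SAT and the hypothesis $\mathbf{P}\neq\mathbf{NP}$. The authors conjecture that this hypothesis is essential. They also ask for a proof that does not require strategies to terminate outside the family.

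In this paper, we take a shorter route, which goes from computations to games without passing through formulas. The agent opens by announcing the result of a deterministic computation, and the rest of the game punishes a wrong announcement. She can always win by telling the truth, and in any one game a finite automaton can do that for her. A uniform strategy, however, would reveal the result in its very first move. Since the computation can be exponentially longer than the description of the game, this is impossible in polynomial time.

Thus, the reduction is a single call to the strategy, on a game in the family. It needs neither $\mathbf{NP}$-completeness, nor $\mathbf{P}\neq\mathbf{NP}$, nor termination on other inputs. This refutes the conjecture that the hypothesis is essential, and supplies the requested proof.

**Related work.** The ingredients of our game are classical. The local description of a computation by its tableau also underlies the $\mathbf{NP}$-completeness of SAT [3]. The game of defending a tableau entry by naming its predecessors is due to Chandra, Kozen and Stockmeyer [1]; our version is close to that of Jančar, Osička and Sawa [6]. The idea of an opponent who secretly watches one position comes from Reif's proof that reachability games with imperfect information are $\mathbf{EXPTIME}$-hard [7], see also [2, Section 5]. Updating a binary counter through its trailing digits is folklore, and building a strategy into the finite control of a machine is the method of [4].

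One could also derive the unconditional separation from Reif's theorem. That route simulates deterministic machines by alternating ones, and those in turn by games. We merge the two simulations into one small game, and rely on none of these results. Our contribution is this direct construction and its application to computational ability through the first move.

## 2 Preliminaries

We recall the notions of [4] that we need.

**Models.** A *model* is a finite concurrent game structure with imperfect information. It has finite sets of agents, states and actions, an initial state $q_0$, and a labelling of states by atomic propositions. In each state, every agent selects one of her available actions, and the selected actions determine the next state. Each agent has an indistinguishability relation on states, whose equivalence classes are her *observations*. Her available actions depend only on her observation.

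A *model template* $\mathcal M$ is a countable family of models with the same agents, whose actions and propositions come from common sets. The states and actions of each model are numbered. Models and sequences of observations are encoded explicitly, with these numbers in binary. The *size* $|M|$ of a model counts its states, transitions and indistinguishable pairs.

**Strategies.** A *strategy* maps each nonempty sequence of the agent's observations (a *history*) to an action available at the last observation. It *enforces* $\mathrm F\,\mathsf{win}$ if every play from $q_0$ that follows it visits a state labelled $\mathsf{win}$, whatever the other agents do. A *computational strategy* is a deterministic, always terminating Turing machine that computes a strategy. A *general computational strategy* also receives the encoding of the model as input.

**Definition 2.1 (Computational abilities [4]).** Let $a$ be an agent in a template $\mathcal M$.

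- The coalition $\{a\}$ has *uniform $\mathbf P$-ability* for $\mathrm F\,\mathsf{win}$ if one general computational strategy enforces $\mathrm F\,\mathsf{win}$ in every $M\in\mathcal M$, and its running time on these models is polynomial in the lengths of the encoded model and history.
- It has *adaptive $\mathbf P$-ability* for $\mathrm F\,\mathsf{win}$ if there is a polynomial $f$ such that every $M\in\mathcal M$ admits a computational strategy that enforces $\mathrm F\,\mathsf{win}$ and takes at most $f(|M|,\ell)$ steps on histories of length $\ell$.

Uniform $\mathbf{EXPTIME}$-ability is defined like uniform $\mathbf P$-ability, with a time bound of the form $2^{\mathrm{poly}}$.

## 3 Tableau Games

In this section, we turn a long computation into a small game, and determine how that game can be won.

### 3.1 Computations and Addresses

Fix a language $L\subseteq\{0,1\}^*$ in $\mathbf{EXPTIME}\setminus\mathbf P$. The diagonal argument of Hartmanis and Stearns [5] provides one. Allow machine codes to be padded, and let $L$ consist of the codes $x$ of machines that do not accept $x$ within $2^{|x|}$ steps. Simulation decides $L$ in exponential time, and every polynomial-time machine errs on its own sufficiently long codes.

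For a word $x$, let $D_x$ be a deterministic machine with one two-way infinite tape, initially blank. It starts at cell $0$, writes $x$, runs a fixed exponential-time decision procedure for $L$, and halts at cell $0$ in an accepting or rejecting state. Its transition table is computable from $x$ in polynomial time. It halts within $T=2^m-1$ steps, where $m>|x|$ is given by a fixed polynomial in $|x|$. We let the halting configuration repeat forever.

Let $c(t,j)$ be the content of cell $j$ at time $t$, together with the control state if the head is there. Denote the alphabet of such entries by $\Sigma$. Then $c(0,0)$ is a start symbol $\triangleright$, and $c(0,j)$ is the blank $\square$ for $j\ne0$. The transition table gives a function $\delta:\Sigma^3\to\Sigma$ with

$$c(t,j)=\delta\big(c(t-1,j-1),\;c(t-1,j),\;c(t-1,j+1)\big)\qquad(t\ge1).\tag{1}$$

The entry $c(T,0)$ contains the halting state, so it tells whether $x\in L$.

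For $0\le t\le T$ and $|j|\le T-t$, the *address* of $(t,j)$ is the $m$-bit numeral of $t$ followed by the $m$-bit numeral of $j\bmod 2^m$. The second numeral is zero only if $j=0$, because $|j|<2^m$. There are too many addresses to store in the states of a small game. To update one, however, it suffices to know how its two numerals end.

**Definition 3.1 (Tails).** The *tails* are the following $2m$ words of length $m$:

$$0^m,\qquad 1^m,\qquad {*}\cdots{*}\,0\,1^r,\qquad {*}\cdots{*}\,1\,0^r\qquad(1\le r<m).$$

A numeral *matches* a tail if the two agree at all positions without a star. For a tail $y$ and $e\in\{-1,0,1\}$, we obtain $y\oplus e$ by adding $e$ to the binary part of $y$, keeping its length and discarding any overflow or underflow. The stars stay in place.

Every $m$-bit numeral matches exactly one tail, determined by its final run of equal digits. This tail is $0^m$ iff the numeral is zero. Moreover:

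> If a numeral has tail $y$, then adding $e$ to it modulo $2^m$ amounts to overwriting it with the digits of $y\oplus e$. $\quad(\dagger)$

Indeed, a carry or a borrow can leave a suffix only if all digits of that suffix are equal, and a tail of this kind is the whole numeral.

**Example 3.2.** For $m=5$, the address of $(22,-5)$ is $10110\;11011$. Its tails are $y={*}{*}{*}10$ and $z={*}{*}011$. Overwriting with $y\oplus(-1)={*}{*}{*}01$ and $z\oplus1={*}{*}100$ gives $10101\;11100$, the address of $(21,-4)$.

### 3.2 The Model Template

The game is played by a verifier $\mathbf v$ and a refuter $\mathbf r$. The verifier claims a value for an entry, starting with $c(T,0)$, and supports it with values for the three entries in (1). The refuter picks one of them as the next claim. The state stores only one bit of the current address, at a position unknown to the verifier.

**Definition 3.3 (Tableau game).** The model $M_x$ has an initial state $q_0$, two absorbing states $q_\top$ and $q_\bot$, and the *inner states*

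$$(\sigma,d,i,b)\in\Sigma\times\{-1,0,1\}\times\{1,\dots,2m\}\times\{0,1\}.$$

Here $\sigma$ is the claimed value, $d$ the last direction, $i$ the watched position, and $b$ the bit at that position. Only $q_\top$ is labelled $\mathsf{win}$. In an inner state, the verifier observes just $(\sigma,d)$. She recognizes each of the other three states. The refuter has perfect information.

In $q_0$, the verifier selects $\sigma\in\Sigma$ and the refuter selects a position $i$. The next state is $(\sigma,0,i,b)$, where $b$ is the $i$th bit of $1^m0^m$, the address of $(T,0)$.

In $(\sigma,d,i,b)$, the verifier selects two tails $y,z$ and a triple $\vec a=(a_{-1},a_0,a_1)\in\Sigma^3$. The refuter selects a direction $e\in\{-1,0,1\}$. The first applicable rule gives the next state:

1. If the $i$th letter of $yz$ is the digit $1-b$, go to $q_\bot$.
2. If $y=0^m$, go to $q_\top$ when either $z=0^m$ and $\sigma=\triangleright$, or $z\neq0^m$ and $\sigma=\square$. In the remaining cases with $y=0^m$, go to $q_\bot$.
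3. If $\delta(\vec a)\ne\sigma$, go to $q_\bot$.
4. Go to $(a_e,e,i,b')$, where $b'$ is the $i$th letter of $(y\oplus(-1))(z\oplus e)$, or $b'=b$ if that letter is a star.

We number states and actions lexicographically, so all actions are drawn from $\mathbb N$. The template is $\mathcal M_{\mathit{Tab}}=(M_x)_{x\in\{0,1\}^*}$.

The model $M_x$ has $12m|\Sigma|+3$ states, and the verifier has $4m^2|\Sigma|^3$ actions in each inner state. The rules refer to $\delta$, but never to the run of $D_x$. Hence the encoding of $M_x$ is computable from $x$ in polynomial time.

### 3.3 Winning Strategies

The *truthful strategy* opens with $c(T,0)$. On a history $q_0\,(\sigma_0,0)(\sigma_1,e_1)\dots(\sigma_k,e_k)$ with $k\le T$, it sets $(t,j)=(T-k,\;e_1+\dots+e_k)$. It then plays the two tails of the address of $(t,j)$ and the triple given by $a_e=c(t-1,j+e)$, or three blanks if $t=0$. On all other histories it plays the first available action.

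**Lemma 3.4.** *The truthful strategy enforces $\mathrm F\,\mathsf{win}$ in $M_x$. Every strategy of $\mathbf v$ that enforces $\mathrm F\,\mathsf{win}$ in $M_x$ opens with $c(T,0)$.*

*Proof.* Fix a strategy of the verifier. Consider $2m$ plays side by side, one for each position $i$, in which the refuter selects the same directions. Every play that follows the strategy belongs to such a bundle.

We say that the bundle *holds the claim* $(t,j,\sigma)$ if all its plays have the same history, and the $i$th play is in a state $(\sigma,d,i,w_i)$, where $w$ is the address of $(t,j)$. The claim is *true* if $\sigma=c(t,j)$. After the opening move $\sigma$, the bundle holds $(T,0,\sigma)$.

Suppose that the bundle holds $(t,j,\sigma)$. Since the histories coincide, the verifier selects the same action $(y,z,\vec a)$ in all the plays. If $y,z$ are not the tails of the address $w$, then $yz$ contradicts $w$ at some position $i$, and the $i$th play is lost by rule 1. If they are, rule 1 applies in no play, and there are two cases.

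- **Case $t=0$.** By rule 2, all the plays are won if the claim is true, and all are lost if it is false.
- **Case $t>0$.** If $\delta(\vec a)\neq\sigma$, all the plays are lost by rule 3. Otherwise, by rule 4 and $(\dagger)$, direction $e$ makes the bundle hold $(t-1,j+e,a_e)$.

The truthful strategy names the correct tails, passes rule 3 by (1), and makes only true claims. It therefore wins every play when $t$ reaches $0$.

Conversely, let a strategy open with a false claim. As long as the claim is false and no play is lost, we must be in the second case, with $\delta(\vec a)=\sigma\ne c(t,j)$. By (1), we have $a_e\ne c(t-1,j+e)$ for some $e$. Continuing in that direction keeps the claim false and decreases $t$. Thus some play is lost, at the latest when $t=0$. $\square$

## 4 Separating Computational Abilities

### 4.1 Uniform vs. Adaptive Ability

We can now prove [4, Theorem 4.5] without any complexity assumption.

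**Theorem 4.1.** *In $\mathcal M_{\mathit{Tab}}$, the coalition $\{\mathbf v\}$ has adaptive $\mathbf P$-ability for $\mathrm F\,\mathsf{win}$, but not uniform $\mathbf P$-ability. Hence adaptive ability does not imply uniform ability, even for singleton coalitions, reachability objectives and polynomial time.*

*Proof.* Fix $x$. To follow the truthful strategy, it suffices to remember the last observation, the pair $(t,j)$, and whether the history has the expected form. These range over a finite set and can be updated after each observation. So the strategy can be built into the finite control of a machine that reads its input once and prints the number of an action. States and actions have numbers of $O(\log|M_x|)$ bits. On histories of length $\ell$, the machine thus takes $O(\ell\log|M_x|)$ steps, with a constant independent of $x$. By Lemma 3.4, this gives adaptive $\mathbf P$-ability.

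Now suppose that a general strategy $S$ witnesses uniform $\mathbf P$-ability. Given $x$, construct $M_x$ and run $S$ on $M_x$ and the one-element history $q_0$. This takes time polynomial in $|x|$. By Lemma 3.4, the output is $c(T,0)$, which tells whether $x\in L$. Hence $L\in\mathbf P$, a contradiction. $\square$

**Remark 4.2.** The proof runs $S$ only on models of the template. The theorem therefore remains true if general strategies may diverge on all other inputs.

### 4.2 Polynomial vs. Exponential Time

The same template removes the assumption $\mathbf P\ne\mathbf{NP}$ from the hierarchy theorem [4, Theorem 3.13].

**Theorem 4.3.** *In $\mathcal M_{\mathit{Tab}}$, the coalition $\{\mathbf v\}$ has uniform $\mathbf{EXPTIME}$-ability for $\mathrm F\,\mathsf{win}$, but not uniform $\mathbf P$-ability.*

*Proof.* The negative part is contained in Theorem 4.1. For the positive part, given a model encoding of length $n$, search the words $x$ of length at most $n$ for the first one such that $M_x$ has this encoding. The search succeeds on every model of the template, since $M_x$ has more than $|x|$ states. Then compute the truthful action by simulating $D_x$ for at most $T$ steps. If the search fails, return the first available action, or simply halt if the input is malformed. The running time is $2^{\mathrm{poly}(n)}$ times a polynomial in the length of the encoded history. The strategy wins by Lemma 3.4. $\square$

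## 5 Conclusions

We have separated adaptive from uniform polynomial-time ability using one family of games and one lemma about their opening move. The proof needs no complexity assumption and no termination outside the family. It also separates uniform polynomial-time from uniform exponential-time ability.

Our games have exponentially long plays, and our adaptive strategies have exponentially many control states. The definitions of [4] allow both, although the satisfiability games used there need neither. Variants of computational ability that also bound the length of a play or the size of a program are not covered by our argument, and are a natural subject for further study.
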